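# Distributional Privacy and the Convexity Axiom: A Counterexample and a Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kifer and Lin proposed two consistency axioms for privacy definitions and conjectured that distributional privacy is inconsistent. We show that it obeys their post-processing axiom but violates their convexity axiom. We then measure how far it expands when closed under the axioms. Let $\alpha\le1$ and $\beta\le1/100$, and let the number $n$ of records be large and at least $\ln(1/\beta)/\alpha^2$. The largest $\epsilon$ for which the closure of $(\alpha,\beta)$-distributional privacy contains every $\epsilon$-differentially private mechanism, on every finite domain, is of order
$$\min\Big\{(\alpha/n)^{2/3},\ \alpha/\sqrt{n\ln(1/\beta)}\Big\}.$$
Before closure, the threshold is $\alpha/n$. The main step is a lower bound. For large $d$ and $\gamma\le1/100$, selecting the most frequent of $d$ attributes to within $\gamma$ takes $\Omega(\ln^2d\cdot\ln(d/\beta)/(\alpha\gamma)^2)$ records, even in the closure. The exponential mechanism attains this bound.

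## 1 Introduction

A survey is conducted to learn about a population, and the particular people who were sampled are incidental to that purpose. Distributional privacy, due to Blum, Ligett, and Roth [5], turns this thought into a requirement. With probability $1-\beta$, two samples from the same population must give every output the same probability, up to a factor $e^\alpha$.

Guarantees that hold only with high probability can behave unexpectedly. Kifer and Lin [14] asked that a privacy definition survive two operations: post-processing an approved mechanism, and choosing among approved mechanisms at random. They showed that probabilistic differential privacy fails this test, and conjectured a similar inconsistency in distributional privacy [14, Section 2.2]. For a definition that fails, they recommended using its strongest consistent consequence [14, footnote 4]. We call this consequence the *closure* of the definition.

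Their conjecture has an elementary answer. The post-processing failure that prompted it does not occur for distributional privacy. The definition is nevertheless inconsistent, because random choice can multiply the privacy loss by about $\sqrt{n/\ln(1/\beta)}$. The harder questions are how large the closure is and what a data publisher gains from it. We study them for $\alpha\le1$ and $\beta\le1/100$.

Our first main result measures the closure against differential privacy. Fix $\alpha$ and $\beta$, let $n$ grow, and allow arbitrary finite record domains. Then $\epsilon$-differential privacy implies distributional privacy only for $\epsilon\le\alpha/n$. It implies membership in the closure for $\epsilon$ up to order $n^{-2/3}$, and no further.

Our second main result is the lower bound behind this limit. Suppose that we must name an attribute that is nearly the most frequent among $d$. Differential privacy needs $O(\ln d)$ records. The method of Cummings et al. [8] gives distributional privacy with $O(\ln^3d)$ records, while a packing argument shows that $\Omega(\ln^2d)$ are necessary. The quadratic rate is known to be attainable, up to lower-order factors, when probabilities may also differ by an additive term [7]. We prove that without this term the rate is cubic, even in the closure. For large $d$ and small $\gamma$, our bound is tight in $d$, $\alpha$, $\beta$, and $\gamma$ together.

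The same technique shows that the closure can help a great deal on other tasks. For small $\alpha$, reporting the frequency of one randomly chosen attribute takes $\Omega(\ln d)$ records under distributional privacy. In the closure, the number of records does not depend on $d$.

Section 2 treats the axioms and the closure, and Section 3 gives the bounds on sample size. Section 4 discusses earlier work. All proofs are in the appendices.

## 2 Reasoning About Consistency

A dataset $S$ is a multiset of $n$ records from a finite domain $\mathbb X$. Two datasets are neighbors if one results from the other by replacing a record. Mechanisms have finite output spaces, and $P_{\mathfrak M}(o\mid S)$ is the probability that $\mathfrak M$ returns $o$ on $S$. The *privacy loss* between two datasets is
$$\Lambda_{\mathfrak M}(S,S')=\max_o\big|\ln P_{\mathfrak M}(o\mid S)-\ln P_{\mathfrak M}(o\mid S')\big|,$$
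where outputs that are impossible on both are ignored.

Throughout, $0<\alpha\le1$ and $0<\beta\le1/100$. The symbols $c,C,d_0,n_0$ denote positive absolute constants, which we have not optimized.

**Definition 2.0.1.** (Differential Privacy [9]). *$\mathfrak M$ is $\epsilon$-differentially private if $\Lambda_{\mathfrak M}(S,S')\le\epsilon$ for all neighbors $S,S'$.*

**Definition 2.0.2.** (Distributional Privacy [5]). *$\mathfrak M$ is $(\alpha,\beta)$-distributionally private if, for every distribution on $\mathbb X$, two datasets $S,S'$ sampled independently from it satisfy $\Lambda_{\mathfrak M}(S,S')\le\alpha$ with probability at least $1-\beta$. The set of these mechanisms is $\mathcal D(\alpha,\beta)$.*

A dataset may be sampled with replacement, or without replacement as in [5]. In the second case, each draw is conditioned to differ from the earlier ones, and the distribution must have at least $n$ points in its support. Our results hold under either convention. Bounding the probability ratio in only one direction, as in [5], changes $\beta$ by at most a factor of two.

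Examples come from the following lemma. For sampling with replacement, it is essentially due to Cummings et al. [8].

**Lemma 2.0.3.** *An $\epsilon$-differentially private mechanism with at most $m$ outputs belongs to $\mathcal D(\alpha,\beta)$ if $\epsilon^2n\ln(2m/\beta)\le\alpha^2$.*

### 2.1 The Two Axioms

Kifer and Lin [14] view a privacy definition as a set of mechanisms and impose two conditions on it.

- *Transformation invariance.* If $\mathfrak M$ is in the set, so is $\mathcal A\circ\mathfrak M$ for every randomized algorithm $\mathcal A$ that sees only the output of $\mathfrak M$.
- *Convexity.* If two mechanisms are in the set, so is any mixture of them whose weights do not depend on the data.

**Theorem 2.1.1.** *The set $\mathcal D(\alpha,\beta)$ satisfies transformation invariance. If $n>\ln(4/\beta)$ and $|\mathbb X|\ge2n^2$, it violates convexity. More precisely, some finite mixture of its members has privacy loss at least*
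$$\alpha\sqrt{n/\ln(4/\beta)}$$
*with probability at least $1-n^2/|\mathbb X|$ on two samples from the uniform distribution.*

Appendix A proves Lemma 2.0.3 and Theorem 2.1.1. In the example, each component has a small set of bad pairs of datasets, but together these sets cover almost all pairs.

### 2.2 The Closure

Let $\overline{\mathcal D}(\alpha,\beta)$ be the smallest set that contains $\mathcal D(\alpha,\beta)$ and satisfies both axioms. Post-processing a mixture is the same as post-processing each component. Thus $\overline{\mathcal D}(\alpha,\beta)$ consists exactly of the finite mixtures of members of $\mathcal D(\alpha,\beta)$. Put
$$\epsilon^*=\min\left\{\Big(\frac\alpha n\Big)^{2/3},\ \frac{\alpha}{\sqrt{n\ln(1/\beta)}}\right\}.$$

**Theorem 2.2.1.** (Size of the Closure).

1. *$\mathcal D(\alpha,\beta)$ contains all $\epsilon$-differentially private mechanisms, on all finite domains, if and only if $\epsilon\le\alpha/n$.*
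2. *If $\epsilon\le\epsilon^*/20$, then $\overline{\mathcal D}(\alpha,\beta)$ contains all $\epsilon$-differentially private mechanisms, on all finite domains.*
3. *Let $n\ge\max\{n_0,\ln(1/\beta)/\alpha^2\}$. On some finite domain there is a $C\epsilon^*$-differentially private mechanism from which every member of $\overline{\mathcal D}(\alpha,\beta)$ differs, on some dataset, by more than $1/5$ in total variation.*

Item 1 is proved in Appendix A. Item 2 follows from Lemma 2.0.3 and an exact decomposition, which is proved in Appendix B.

**Lemma 2.2.2.** *For $\epsilon\le1/4$, every $\epsilon$-differentially private mechanism is a finite mixture of $4\epsilon$-differentially private mechanisms with at most $e^{12\epsilon n+14}$ outputs each.*

Item 3 must exclude every possible decomposition. We obtain it in Appendix E from a task that no member of the closure can perform.

## 3 Reasoning About Sample Size

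In this section, a record consists of $d$ binary attributes and an identifier from $\{1,\dots,I\}$. For $\theta\in(0,1)^d$, the population $P_\theta$ has independent attributes with frequencies $\theta_1,\dots,\theta_d$ and an independent uniform identifier. Accuracy is measured on $n$ independent draws from $P_\theta$.

The identifiers serve only to make repeated records rare. If privacy is defined by sampling without replacement, we assume $I\ge n^2/\beta$. Otherwise any $I\ge1$ is allowed.

### 3.1 Selecting a Frequent Attribute

**Definition 3.1.1.** (Selector). *A mechanism is a $\gamma$-selector if, for every $\theta$, with probability at least $2/3$ it returns an index $j$ with $\theta_j\ge\max_k\theta_k-\gamma$.*

**Theorem 3.1.2.** (Cubic Lower Bound). *Let $d\ge d_0$ and $0<\gamma\le1/100$. If $\overline{\mathcal D}(\alpha,\beta)$ contains a $\gamma$-selector, then*
$$n\ \ge\ c\,\frac{\ln^2d\cdot\ln(d/\beta)}{\alpha^2\gamma^2}.$$
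*Conversely, $\mathcal D(\alpha,\beta)$ contains a $\gamma$-selector whenever $n\ge16\ln^2(20d)\ln(2d/\beta)/(\alpha\gamma)^2$.*

Appendices C and D contain the proof. The extra logarithm arises as follows. Among $k$ attributes, some deviate in the sample by about $\sqrt{\ln k}$ standard errors, and the privacy guarantee covers the corresponding outputs too. So if many outputs respond to their own attributes, most of them must respond slowly.

A mechanism might try to keep only a few outputs responsive at a time. We defeat this with a prior under which attributes become exponentially more numerous as their frequency decreases. Under this prior, one likely winner forces the existence of many responsive runners-up.

The theorem also gives the worst-case cost of converting a differentially private procedure.

**Corollary 3.1.3.** *Let $\mathfrak M$ be $1$-differentially private on $k$ records, and let $n\ge40^3k^2(k+\ln(1/\beta))/\alpha^2$. Some member of $\overline{\mathcal D}(\alpha,\beta)$, run on $n$ independent draws from any population, has the same output distribution as $\mathfrak M$ run on $k$ such draws. For large $k$, this order of $n$ is necessary for some $\mathfrak M$.*

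This is proved in Appendix E.

### 3.2 Reporting a Random Attribute

For selection, the closure saves at most a constant factor. For the next task, the saving is unbounded.

A *$\gamma$-spot check* is a mechanism that returns a pair $(j,a)$ and has two properties. On every dataset, $j$ is uniform on $\{1,\dots,d\}$. For every $\theta$, we have $|a-\theta_j|\le\gamma$ with probability at least $2/3$, where the probability includes the choice of $j$.

**Theorem 3.2.1.** *Let $\alpha,\gamma\in(0,1/100]$ and $d\ge d_0$.*

1. *$\overline{\mathcal D}(\alpha,\beta)$ contains a $\gamma$-spot check if $n\ge36\ln(2/\beta)/(\alpha\gamma)^2$.*
2. *$\mathcal D(\alpha,\beta)$ contains one if $n\ge36\ln(2d/\beta)/(\alpha\gamma)^2$, and only if $n\ge c\ln d/(\alpha\gamma)^2$.*

The proof is in Appendix F. A publisher may therefore have enough data to report any single attribute, yet be unable, by any mechanism in $\mathcal D(\alpha,\beta)$, to report one chosen by lottery.

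## 4 Related Work

The axioms and the conjecture are from Kifer and Lin [14]. Lin and Kifer [15] develop the closure under the name *consistent normal form*. Meiser [18] and Kifer et al. [13] examine the consistency of probabilistic differential privacy. There the exceptional event concerns the output, whereas here it concerns the sample.

Blum, Ligett, and Roth [5] showed that distributional privacy, with sampling without replacement and small enough $\beta$, implies differential privacy. Closely related notions are perfect generalization [8] and typical stability [2]. Pure perfect generalization requires the output distribution to be within a factor $e^\alpha$ of a distribution determined by the population, except with probability $\beta$ over the sample. It implies membership in $\mathcal D(2\alpha,2\beta)$, so our lower bounds apply to it.

The closest earlier work is that of Cummings et al. [8]. They prove the counterpart of Lemma 2.0.3, and they use the exponential mechanism [17] to learn a finite class $H$ with a sample size cubic in $\ln|H|$. The upper bound in Theorem 3.1.2 is their argument. Selection is proper agnostic learning of the $d$ coordinate functions when all labels equal $1$. Our lower bound thus shows that the cubic dependence cannot be improved for general proper learners. We know of no earlier lower bound of this order.

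With an additive term in the guarantee, differential privacy can be converted to perfect generalization at roughly quadratic cost in sample size [7, 10]. Corollary 3.1.3 shows that those conversions need the additive term.

Several of our tools are borrowed. Random lists of candidate outputs appear in [4], and the privacy of importance sampling from such a list is analyzed in [19]. That method is approximate, while the exact method of [16] uses an unbounded list. Lemma 2.2.2 removes the bias of a bounded list with a two-output correction, in the spirit of the one-bit protocols of [3]. The lower bounds use packing [11], Gaussian isoperimetry [6], and a second-moment calculation familiar from signal detection [12].

## 5 Conclusions

Distributional privacy is inconsistent because it is not convex. For fixed $\alpha\le1$ and $\beta\le1/100$, imposing convexity raises the amount of differential privacy that it admits from order $1/n$ to order $n^{-2/3}$. This makes some tasks much cheaper, but it leaves the cubic cost of selection intact.

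We have located the closure relative to differential privacy, but we have not given a test for membership in it. Our lower bounds also use large record domains. It would be useful to know how the threshold $\epsilon^*$ changes when the domain is small.

## Appendix A: Concentration and the Failure of Convexity

*Proof of Lemma 2.0.3.* Suppose that a real function $\psi$ changes by at most $\epsilon$ between neighbors. We claim that two independent samples satisfy
$$\Pr\big[|\psi(S)-\psi(S')|>\alpha\big]\le2e^{-\alpha^2/(n\epsilon^2)}.\tag{1}$$

Reveal the $2n$ draws in turn. It suffices to show that, given the earlier draws, any two values of the current draw lead to final datasets that can be coupled to be equal or neighbors. Each martingale increment then lies in an interval of length $\epsilon$, and (1) is the Azuma–Hoeffding inequality.

With replacement, use the same later draws. Without replacement, give each unused record an independent exponential clock whose rate is its probability. If the current draw is $x$ and $k$ draws remain after it, take them to be the first $k$ records other than $x$ in clock order. Whatever $x$ is, these $k+1$ draws include the first $k$ records in clock order. This is the required coupling.

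Under differential privacy, each output is possible on all datasets or on none. Apply (1) to $\psi=\ln P_{\mathfrak M}(o\mid\cdot)$ for each possible output, and take a union bound. □

*Proof of Theorem 2.1.1.* The probability of an output of $\mathcal A\circ\mathfrak M$ is a fixed nonnegative combination of output probabilities of $\mathfrak M$. Hence $\Lambda_{\mathcal A\circ\mathfrak M}\le\Lambda_{\mathfrak M}$ for every pair of datasets, which gives transformation invariance.

For $E\subseteq\mathbb X$, let $k_E(S)$ count the records of $S$ in $E$. Let $\mathfrak M_E$ return $(E,1)$ with probability $\frac12e^{-\epsilon k_E(S)}$, and $(E,0)$ otherwise. When $k_E$ increases by one, the first probability is multiplied by $e^{-\epsilon}$. The second is multiplied by a factor between $1$ and $2-e^{-\epsilon}\le e^\epsilon$. So $\mathfrak M_E$ is $\epsilon$-differentially private, and so is the uniform mixture $\mathfrak M$ of all the $\mathfrak M_E$.

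Two uniform samples are disjoint with probability at least $1-n^2/|\mathbb X|$. For such samples, the output $(E,1)$ with $E$ the support of $S$ shows that
$$\Lambda_{\mathfrak M}(S,S')\ge\epsilon n.\tag{2}$$
Take $\epsilon=\alpha/\sqrt{n\ln(4/\beta)}$. Lemma 2.0.3 places every $\mathfrak M_E$ in $\mathcal D(\alpha,\beta)$. By (2), their mixture has the stated loss, which exceeds $\alpha$, with probability at least $1/2$. □

*Proof of Theorem 2.2.1, Item 1.* Any two datasets are at most $n$ replacements apart, so $\epsilon\le\alpha/n$ suffices. For $\epsilon>\alpha/n$, the mechanism in (2) is a counterexample. □

## Appendix B: Mixtures of Mechanisms with Few Outputs

*Proof of Lemma 2.2.2.* Let $\pi$ be the output distribution of $\mathfrak M$ on one fixed dataset, and discard outputs with $\pi(o)=0$. Define
$$A=2e^{\epsilon n},\qquad f_o(S)=\frac{P_{\mathfrak M}(o\mid S)}{\pi(o)},\qquad h_o=\frac{f_o-1/A}{1-1/A},\qquad m=\lceil225A^{12}\rceil.$$
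Then $m\le e^{12\epsilon n+14}$. Since $2/A\le f_o\le A/2$, we have $1/A\le h_o\le A$. Also $\sum_o\pi(o)h_o=1$.

A prime will denote evaluation at a neighboring dataset. From $f_o'-1/A\ge f_o'/2$ we get
$$h_o/h_o'\le1+2(e^\epsilon-1)\le e^{2\epsilon},\qquad\text{and hence}\qquad|h_o-h_o'|\le3\epsilon A.$$

**Step 1: Lists.** For a fixed list $(o_1,\dots,o_m)$, consider the mechanism that returns $o_i$ with probability $h_{o_i}/\sum_lh_{o_l}$. It is $4\epsilon$-differentially private. Mix these mechanisms by drawing the entries independently from $\pi$. The mixture returns $o$ with probability $\pi(o)h_ou_o$, where
$$u_o=\mathbb E[1/Y],\qquad Y=\frac1m\Big(h_o+\sum_{l=2}^mh_{o_l}\Big)\in[1/A,A].$$
With $\rho_o=(A-1)h_o(1-u_o)$, we have
$$P_{\mathfrak M}(o\mid S)=\Big(1-\frac1A\Big)\pi(o)h_ou_o+\frac1A\,\pi(o)(1+\rho_o),\qquad\sum_o\pi(o)\rho_o=0.\tag{3}$$

**Step 2: The remainder is small.** Put $\phi(y)=(y-1)^2/y$. Then $u_o-1=(1-h_o)/m+\mathbb E\phi(Y)$. Independence gives $\mathbb E(Y-1)^2\le A^2/m$, so $|u_o-1|\le2A^3/m$.

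Using the same list on a neighboring dataset,
$$|\phi(Y)-\phi(Y')|=|Y-Y'|\,\Big|1-\frac1{YY'}\Big|\le3\epsilon A\cdot A^2\big(|Y-1|+|Y'-1|\big).$$
Therefore $|u_o-u_o'|\le3\epsilon A/m+6\epsilon A^4/\sqrt m\le9\epsilon A^4/\sqrt m$. It follows that
$$|\rho_o|\le\frac{2A^5}{m}\le\frac14,\qquad|\rho_o-\rho_o'|\le A\Big(\frac{6\epsilon A^4}{m}+\frac{9\epsilon A^5}{\sqrt m}\Big)\le\frac{15\epsilon A^6}{\sqrt m}\le\epsilon.$$

**Step 3: Pairs.** For a fixed pair $(o_1,o_2)$, return $o_1$ with probability $(1+\rho_{o_1}-\rho_{o_2})/2$, and $o_2$ otherwise. This probability lies in $[1/4,3/4]$ and changes by at most $\epsilon$ between neighbors. So the mechanism is $4\epsilon$-differentially private.

If $o_1,o_2$ are drawn independently from $\pi$, the mixture returns $o$ with probability $\pi(o)(1+\rho_o)$. Equation (3) is now the required decomposition. □

*Proof of Theorem 2.2.1, Item 2.* If $\epsilon\le\epsilon^*/20$, then $\epsilon\le1/4$ and
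$$(4\epsilon)^2n\ln(2m/\beta)\le192\epsilon^3n^2+256\epsilon^2n\ln(1/\beta)\le\Big(\frac{192}{8000}+\frac{256}{400}\Big)\alpha^2\le\alpha^2.$$
Lemma 2.0.3 therefore applies to every component. □

## Appendix C: Stable Statistics

Write $\sigma=n^{-1/2}$ and $r=\sqrt{\ln(1/\beta)}$, so that $r\ge2$. Let $\Phi$ be the standard normal distribution function, and let $e_j$ be the $j$th unit vector.

For $\mu\in\mathbb R^d$, draw $Y_1,\dots,Y_n$ independently from the normal distribution with mean $\mu$ and identity covariance. Turn each $Y_i$ into a record by noting which coordinates are positive and attaching a uniform identifier. Call the law of the resulting dataset $Q_\mu$. It is the law of $n$ independent draws from $P_\theta$ with $\theta_j=\Phi(\mu_j)$.

A map $g$ from datasets to $\mathbb R^d$ is *stable* if, for every $\mu$, independent $S,S'\sim Q_\mu$ satisfy $\|g(S)-g(S')\|_\infty\le\alpha$ with probability at least $1-2\beta$.

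If $\mathfrak M\in\mathcal D(\alpha,\beta)$ and $\|g(S)-g(S')\|_\infty\le\Lambda_{\mathfrak M}(S,S')$ for all $S,S'$, then $g$ is stable. With replacement, this is immediate. A sample without replacement consists of the first $n$ distinct values in a sequence of independent draws. It differs from the first $n$ draws with probability at most $\binom n2/I\le\beta/2$, which gives the claim in that case too.

We use two published inequalities.

- *Bretagnolle–Huber* [20, Chapter 2]. For distributions $P,Q$ and any event $E$, we have $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
- *Gaussian isoperimetry* [6]. If a Borel set has standard Gaussian measure at least $1/2$, the Euclidean distance $D$ from a standard Gaussian vector to that set satisfies $\Pr[D>t]\le1-\Phi(t)$ for $t\ge0$. In particular, $\mathbb ED^2\le1/2$.

**Lemma C.1.** *Let $g$ be stable. There is a Borel map $g^*$ from $\mathbb R^d$ to the range of $g$ with the following properties. Let $Z$ be standard normal in $\mathbb R^d$, and define*
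$$\bar g(\mu)=\mathbb E\,g^*(\mu+\sigma Z),\qquad\Delta_j(\mu,\lambda)=\bar g_j\big(\mu+\tfrac{\lambda\sigma}2e_j\big)-\bar g_j\big(\mu-\tfrac{\lambda\sigma}2e_j\big).$$
*Then, for all $\mu,\mu'$ and all $\lambda\ge0$:*

*(i) $\Pr_{S\sim Q_\mu}\big[\|g(S)-g^*(\mu)\|_\infty>\alpha\big]\le2\beta$.*

*(ii) $\|g^*(\mu)-g^*(\mu')\|_\infty\le2\alpha+2\alpha\|\mu-\mu'\|_2/(\sigma r)$.*

*(iii) $\mathbb E\|g^*(\mu+\sigma Z)-\bar g(\mu)\|_\infty\le16\alpha$.*

*(iv) $\sum_{j=1}^d\big(|\Delta_j(\mu,\lambda)|-8\alpha\big)_+\le4\alpha e^{\lambda^2}$.*

Item (iv) is the main estimate. Its right side does not depend on $d$.

*Proof.* By averaging over $S'$, some dataset $S'$ makes (i) true with $g^*(\mu)=g(S')$. Choose the first such dataset in a fixed ordering. There are finitely many datasets, and their probabilities are continuous in $\mu$, so $g^*$ is Borel.

**Step 1: Nearby parameters.** Suppose that $\|\mu-\mu'\|_2\le\sigma r$. Then $\mathrm{KL}(Q_\mu\|Q_{\mu'})\le r^2/2$. Let $E=\{S:\|g(S)-g^*(\mu)\|_\infty\le\alpha\}$. If $\|g^*(\mu)-g^*(\mu')\|_\infty>2\alpha$, then (i) and the Bretagnolle–Huber inequality give
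$$4\beta\ge Q_\mu(E^c)+Q_{\mu'}(E)\ge\sqrt\beta/2.$$
This is false for $\beta\le1/100$. Dividing an arbitrary segment into pieces of length at most $\sigma r$ proves (ii).

**Step 2: Two explanations of one sample.** Fix $\mu$. Draw $Z$, and generate $Y_1,\dots,Y_n$ and $S$ with parameter $\mu+\sigma Z$. Then draw a fresh $Z'$ from the conditional law of $Z$ given $Y_1,\dots,Y_n$. The pairs $(Z,S)$ and $(Z',S)$ have the same law. By (i), the quantity
$$F=\|g^*(\mu+\sigma Z)-g^*(\mu+\sigma Z')\|_\infty$$
is at most $2\alpha$ with probability at least $1-4\beta\ge1/2$.

The conditional law just used is normal, with mean $(\bar Y-\mu)/(2\sigma)$ and half the identity as covariance, where $\bar Y$ is the average of the $Y_i$. So the pairs $(Z_j,Z_j')$ are independent bivariate normals with unit variances and correlation $1/2$. We may write
$$Z=\frac{\sqrt3\,G+H}2,\qquad Z'=\frac{\sqrt3\,G-H}2,$$
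with $G,H$ independent standard normal vectors.

Moving $(G,H)$ a distance $t$ moves each of $Z,Z'$ by at most $t$. By (ii) and $r\ge2$, it changes $F$ by at most $4\alpha+2\alpha t$. Hence $F\le6\alpha+2\alpha D$, where $D$ is the distance from $(G,H)$ to the set $\{F\le2\alpha\}$. Isoperimetry gives
$$(\mathbb EF^2)^{1/2}\le8\alpha.\tag{4}$$

**Step 3: Item (iii).** Let $Z,Z'',\xi$ be independent standard normal vectors. The vector $(Z+Z'')/2+\xi/\sqrt2$ is standard normal and has correlation $1/2$ with each of $Z$ and $Z''$. Two applications of (4) give
$$\mathbb E\|g^*(\mu+\sigma Z)-g^*(\mu+\sigma Z'')\|_\infty\le16\alpha.$$
Jensen's inequality over $Z''$ proves (iii).

**Step 4: Item (iv).** Put $W_j=\exp(\lambda H_j-\lambda^2/2)$. Weighting by $W_j$ shifts $H$ by $\lambda e_j$. It therefore shifts $Z$ by $\lambda e_j/2$ and $Z'$ by $-\lambda e_j/2$, so
$$\Delta_j(\mu,\lambda)=\mathbb E\Big[W_j\big(g_j^*(\mu+\sigma Z)-g_j^*(\mu+\sigma Z')\big)\Big].$$
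The $W_j$ are independent, with mean $1$ and second moment $e^{\lambda^2}$. For any set $J$ of indices, Cauchy–Schwarz and (4) give
$$\sum_{j\in J}|\Delta_j|\le\mathbb E\Big[F\sum_{j\in J}W_j\Big]\le8\alpha\sqrt{|J|^2+|J|e^{\lambda^2}}\le8\alpha|J|+4\alpha e^{\lambda^2}.$$
Take $J=\{j:|\Delta_j|>8\alpha\}$. □

## Appendix D: The Sample Size for Selection

We prove Theorem 3.1.2. Put $L=\ln d$. Every $o(1)$ term below tends to zero as $d\to\infty$, uniformly in the other parameters.

*Proof of the lower bound.* A selector in $\overline{\mathcal D}(\alpha,\beta)$ is a mixture of members of $\mathcal D(\alpha,\beta)$. For any prior on $\theta$, some component $\mathfrak M$ succeeds with probability at least $2/3$ under that prior. For such a component, define
$$g_j(S)=\ln\big(P_{\mathfrak M}(j\mid S)+1/d\big).$$
Adding $1/d$ to two probabilities moves their ratio toward $1$, so $g$ is stable. Since $\sum_je^{g_j(S)}=2$ for every $S$, the maps of Lemma C.1 satisfy
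$$\sum_je^{g_j^*(\mu)}=2,\qquad\sum_je^{\bar g_j(\mu)}\le2,\tag{5}$$
the second by Jensen's inequality. Step 1 uses one prior, and the remaining steps use another. The two priors may lead to different components.

**Step 1: Packing.** Take $\mu=3\gamma e_j$ with $j$ uniform. Since $\Phi(3\gamma)>1/2+\gamma$, the only correct output is $j$. Items (i) and (ii), together with (5) at $\mu=0$, give
$$\frac23\le2\beta+\frac1d\sum_je^{\alpha+g_j^*(3\gamma e_j)}\le2\beta+\frac2d\exp\Big(3\alpha+\frac{6\alpha\gamma}{\sigma r}\Big).$$
For large $d$, this forces $6\alpha\gamma/(\sigma r)\ge L/2$. Therefore
$$n\ge\frac{L^2\ln(1/\beta)}{144\alpha^2\gamma^2}\qquad\text{and}\qquad\sigma\le\frac{6\gamma}L.\tag{6}$$

**Step 2: An exponential prior.** Let $\mu_1,\dots,\mu_d$ be independent exponential variables with rate $s=L/(40\gamma)$. Let $\nu=\mu+\sigma Z$, with $Z$ an independent standard normal vector, and draw $S\sim Q_\nu$. Choose a component $\mathfrak M$ for this prior, and define
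$$N(t,y)=\mathbb E\,\#\{j:\mu_j\ge t,\ \bar g_j(\mu)\ge y\}.$$
By (5), we always have $N(t,y)\le2e^{-y}$. We claim that
$$N(30\gamma,-0.4L)\ge1/2.\tag{7}$$

Let $B=\{j:\mu_j\ge30\gamma\}$. Each of the following holds with probability $1-o(1)$:

- $|B|\le d^{1/3}$, because $\mathbb E|B|=d^{1/4}$.
- $\max_j\mu_j\ge36\gamma$, because each coordinate reaches that level with probability $d^{-0.9}$.
- $\sigma\|Z\|_\infty\le\gamma$, by (6).

When all three hold, $\max_j\nu_j\ge35\gamma$, while $\nu_j<31\gamma$ outside $B$. Since $\Phi(35\gamma)-\Phi(31\gamma)>\gamma$, every correct output lies in $B$. Thus $\mathbb E\,P_{\mathfrak M}(B\mid S)\ge2/3-o(1)$. It follows that $P_{\mathfrak M}(B\mid S)\ge1/4$ with probability at least $5/9-o(1)$.

By (i), (iii), and Markov's inequality, $\|g(S)-\bar g(\mu)\|_\infty\le801$ with probability at least $0.96$. For large $d$, all these events occur together with probability at least $1/2$. When they do, some $j\in B$ satisfies
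$$\bar g_j(\mu)\ge-L/3-\ln4-801\ge-0.4L.$$
This proves (7).

**Step 3: Lowering one coordinate.** The exponential distribution is memoryless. So for $u\ge0$ and any nonnegative measurable $\psi$,
$$\mathbb E\big[\mathbf 1\{\mu_j\ge u\}\,\psi(\mu-ue_j)\big]=e^{-su}\,\mathbb E\psi(\mu).\tag{8}$$

Set $w=420$ and $b=w/s$, and let $D_j(\mu)=\bar g_j(\mu)-\bar g_j(\mu-be_j)$. For an integer $k\ge1$, put
$$p_k=\Big\lceil\frac b{\sigma\sqrt k}\Big\rceil,\qquad\lambda_k=\frac b{\sigma p_k}\le\sqrt k,\qquad\ell_k=56\alpha p_k.$$
Divide $[0,b]$ into $p_k$ equal intervals with midpoints $u_i$. Then
$$D_j(\mu)=\sum_{i=1}^{p_k}\Delta_j(\mu-u_ie_j,\lambda_k).$$
Bound $\mathbf 1\{\mu_j\ge b\}$ by $\mathbf 1\{\mu_j\ge u_i\}$ in the $i$th term, and apply (8) and then (iv). This gives
$$\mathbb E\sum_j\mathbf 1\{\mu_j\ge b\}\,(D_j-8\alpha p_k)_+\le\sum_{i=1}^{p_k}e^{-su_i}\,\mathbb E\sum_j\big(|\Delta_j(\mu,\lambda_k)|-8\alpha\big)_+\le4\alpha p_ke^k.$$
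Consequently
$$\mathbb E\,\#\{j:\mu_j\ge b,\ D_j>\ell_k\}\le e^k/12.$$
For $t\ge b$, another use of (8) now yields
$$\begin{aligned}N(t-b,\,y-\ell_k)&=e^w\sum_j\Pr\big[\mu_j\ge t,\ \bar g_j(\mu-be_j)\ge y-\ell_k\big]\\&\ge e^w\big(N(t,y)-e^k/12\big).\end{aligned}\tag{9}$$

**Step 4: Iteration.** Let $T=\lfloor30\gamma/b\rfloor=\lfloor3L/(4w)\rfloor$. For $0\le k\le T$, put
$$N_k=N\big(30\gamma-kb,\ -0.4L-\ell_1-\dots-\ell_k\big).$$
From (7) and (9),
$$e^{-wT}N_T\ge\frac12-\frac1{12}\sum_{k\ge1}e^{k-w(k-1)}\ge\frac14.$$
Compare this with $N_T\le2\exp(0.4L+\sum_{k\le T}\ell_k)$. For large $d$, we obtain
$$\sum_{k\le T}\ell_k\ge0.35L-w-\ln8\ge0.3L.$$
On the other hand, $\alpha\le1$ and $b=40\gamma w/L$, so
$$\sum_{k\le T}\ell_k\le56\alpha\Big(T+\frac{2b\sqrt T}\sigma\Big)\le0.1L+4480\,\alpha\gamma\sqrt{\frac{wn}L}.$$
Hence $n$ is at least an absolute constant times $L^3/(\alpha\gamma)^2$. Averaging this bound with (6) proves the lower bound. □

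*Proof of the upper bound* (following [8]). Let $\hat\theta_j$ be the frequency of attribute $j$ in the dataset, and put $\kappa=2\ln(20d)/\gamma$. Let $\mathfrak E$ return $j$ with probability proportional to $e^{\kappa\hat\theta_j}$. This mechanism is $(2\kappa/n)$-differentially private.

It falls more than $\gamma/2$ short of the largest sample frequency with probability at most $de^{-\kappa\gamma/2}=1/20$. By Hoeffding's inequality, $\|\hat\theta-\theta\|_\infty>\gamma/4$ has probability at most $2de^{-n\gamma^2/8}$. Thus
$$\mathfrak E\text{ succeeds with probability at least }9/10\text{ if }n\ge8\ln(40d)/\gamma^2.\tag{10}$$
The sample size in the theorem satisfies both this condition and that of Lemma 2.0.3. □

## Appendix E: Consequences of the Lower Bound

In this appendix, $\gamma=1/100$.

*Proof of Theorem 2.2.1, Item 3.* The assumptions give $1\le n\epsilon^*\le n^{1/3}$. For a large absolute constant $K$, take $d=\lceil\exp(Kn\epsilon^*)\rceil\ge d_0$, and use the domain of Section 3. The mechanism $\mathfrak E$ has privacy parameter
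$$400\ln(20d)/n\le400(K+4)\epsilon^*.$$
Since $\ln(40d)\le(K+5)n^{1/3}$, condition (10) holds once $n_0$ is large enough.

Suppose that a member of $\overline{\mathcal D}(\alpha,\beta)$ is within total variation $1/5$ of $\mathfrak E$ on every dataset. After any outputs outside $\{1,\dots,d\}$ are mapped to $1$, it is a selector. But whichever term attains the minimum in $\epsilon^*$, we have
$$\ln^2d\cdot\ln(d/\beta)\ge K^2\alpha^2n.$$
For large $K$, this contradicts Theorem 3.1.2. □

*Proof of Corollary 3.1.3.* Run $\mathfrak M$ on $k$ of the $n$ records, chosen uniformly without replacement. On independent draws, this has the required output distribution. By amplification through subsampling [1], it is $\epsilon$-differentially private with
$$\epsilon=\ln\big(1+(e-1)k/n\big)\le2k/n.$$
The assumed size of $n$ makes this at most $\epsilon^*/20$, so Item 2 of Theorem 2.2.1 applies.

For necessity, take $d=\lfloor e^{k/80000}/40\rfloor$ and sufficiently many identifiers. On $k$ records, $\mathfrak E$ is $1$-differentially private, and it is a selector by (10). Any mechanism that reproduces its output distribution is also a selector. Since $\ln d=\Theta(k)$, Theorem 3.1.2 gives the claim. □

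## Appendix F: The Sample Size for Spot Checks

We prove Theorem 3.2.1.

*Proof of the upper bounds.* For a fixed $j$, add integer noise to the count $n\hat\theta_j$, taking the value $z$ with probability proportional to $e^{-\epsilon|z|}$, where $\epsilon=6/(\gamma n)$. Clip the result to $[0,n]$, divide by $n$, and report it together with $j$.

At the stated sample sizes, the error exceeds $\gamma$ with probability at most $2e^{-3}+2e^{-n\gamma^2/2}<1/3$. The privacy loss is at most $\epsilon$ times the difference between the two counts. By (1), it exceeds $\alpha$ with probability at most $2\exp(-n\alpha^2\gamma^2/36)$.

The uniform mixture over $j$ proves Item 1. A union bound over $j$ proves the upper bound in Item 2. □

*Proof of the lower bound.* Let $\mathfrak M\in\mathcal D(\alpha,\beta)$ be a spot check. Let $g_j(S)$ be the probability that $a>1/2$, given $S$ and the reported index $j$. The index is uniform, so $g_j(S)$ and $g_j(S')$ differ by a factor of at most $e^{\Lambda_{\mathfrak M}(S,S')}$. Both lie in $[0,1]$, so they differ by at most $\Lambda_{\mathfrak M}(S,S')$. Thus $g$ is stable.

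Put
$$L=\ln d,\qquad R=3\gamma+3\sigma,\qquad p=\Big\lceil\frac{2R}{\sigma\sqrt{L/2}}\Big\rceil,\qquad\lambda=\frac{2R}{\sigma p},$$
so that $e^{\lambda^2}\le\sqrt d$. Divide $[-R,R]$ into $p$ equal intervals with midpoints $u_1,\dots,u_p$. Let the $\mu_j$ be independent, taking each of the values $\pm R$ with probability $0.49$ and each $u_i$ with probability $1/(50p)$. Draw $S\sim Q_{\mu+\sigma Z}$. The reported index $J$ is independent of $(\mu,Z,S)$.

Given $|\mu_J|=R$, the mechanism succeeds with probability at least $(2/3-0.02)/0.98$. Except with probability $\Phi(-3)$, the frequency $\theta_J$ is then more than $\gamma$ from $1/2$, on the side indicated by the sign of $\mu_J$. So $a$ falls on that side with probability at least $0.65$. It follows that
$$\mathbb E[g_J(S)\mid\mu_J=R]-\mathbb E[g_J(S)\mid\mu_J=-R]\ge0.3.$$

Let $h(t)$ be the average over $j$ of the expectation of $\bar g_j(\mu)$ when $\mu_j$ is replaced by $t$. By (i), passing from $g$ to $\bar g$ changes each expectation above by at most $\alpha+2\beta\le0.03$. Hence $h(R)-h(-R)\ge0.24$.

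For large $d$, telescoping and (iv) give
$$h(R)-h(-R)=\frac1d\sum_{i=1}^p\sum_{j=1}^d\mathbb E\big[\Delta_j(\mu,\lambda)\mid\mu_j=u_i\big]\le8\alpha p+\frac{50p}d\cdot4\alpha\sqrt d\le9\alpha p.$$
Now $p\le1+6(\gamma\sqrt n+1)/\sqrt{L/2}$ and $9\alpha\le0.09$. Therefore
$$\gamma\sqrt n+1\ge\frac{\sqrt{L/2}}{360\,\alpha},$$
which yields $n\ge cL/(\alpha\gamma)^2$ for $d\ge d_0$. □
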